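# How much of the data must a direction use? Lower bounds for path-based models in Data Envelopment Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard path-based models of Data Envelopment Analysis compute their directions from the assessed unit and a few sample statistics. They fail indication, strict monotonicity, and strong efficiency of projections. This paper determines how many statistics it takes to repair these failures under variable returns to scale, with $n\ge2$ units and $d\ge3$ variables. The statistics may be any piecewise continuous functions of the data, any finite amount of discrete information is free, and a property must hold on the whole technology set for every data set.

Indication needs between $(d-1)n-2$ and $(d-1)n$ statistics. Strong efficiency of projections needs between $dn-2$ and $dn$, that is, practically the whole data matrix. For $d\ge4$, the same is true of indication or strict monotonicity combined with a continuous score. For $n\ge3$, a model with fewer than $(d-1)n-2$ statistics has at most six of the ten desirable properties of Halická, Trnovská and Černý, a number that the hyperbolic model attains on positive data. Finally, suppose that the data lie in the unit cube and strongly efficient projections are required only for units at distance at least $\delta$ from the frontier. For fixed $d$, the number of statistics needed to serve all sample sizes is then of exact order $\delta^{-(d-2)}$.

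## 1. Introduction

A path-based model of Data Envelopment Analysis (DEA) moves the assessed unit along a prescribed path until it reaches the boundary of the technology set (Russell and Schworm, 2018). Halická et al. (2024) place the radial, hyperbolic, and directional models in one general scheme and test them against ten desirable properties. Every direction in their study fails three of these: indication, strong efficiency of projections, and strict monotonicity. The failure is milder for the range directions of Portela et al. (2004), which aim at the ideal point and succeed on technologies with one input and one output.

Halická et al. (2025) prove that, under mild assumptions, the last two of these properties are equivalent and imply the first. They also characterise a narrow class of technologies and directions for which all three hold. Another strand of the literature lets an optimisation over the whole data set choose the direction (Färe et al., 2013; Petersen, 2018; Lozano and Soltani, 2018). In particular, the reverse directional distance function of Pastor et al. (2016) reproduces a given efficiency measure by pointing each unit at its target.

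A wide range of possibilities lies between these two approaches. With $d$ variables, the standard directions use at most $d$ numbers from the sample, whereas endogenous directions have access to all $dn$ entries. One might hope that quantiles, covariances, a fitted frontier, or a short list of reference points would retain the simplicity of the former and the properties of the latter. To our knowledge, the existing negative results concern particular directions or classes of paths, and none bounds the amount of information that is required.

We measure a direction rule by the number of real statistics that it reads, and we locate the threshold for each property. The restriction applies only to the choice of the path: the envelopment programme itself always has the full data. Table 1 lists the results. For a data matrix with 30 units and four variables, as in the numerical example of Halická et al. (2024), the range directions use 4 statistics. A guarantee of indication requires at least 88, and a guarantee of strongly efficient projections requires at least 118 of the possible 120.

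| Required on every technology set | Necessary | Sufficient | Variables |
|---|---|---|---|
| Indication | $(d-1)n-2$ | $(d-1)n$ | $d\ge3$ |
| Strong efficiency of projections | $dn-2$ | $dn$ | $d\ge3$ |
| Strict monotonicity | $(d-1)n-2$ | $dn$ | $d\ge3$ |
| Indication or strict monotonicity, with a continuous score | $dn-2$ | $dn$ | $d\ge4$ |

*Table 1: Number of piecewise continuous statistics used by the direction, for $n\ge2$ units. Discrete information is free.*

The picture changes if units close to the frontier are exempted. For data in the unit cube, a list of $O(\delta^{-(d-2)})$ reference points gives strongly efficient projections to all units at distance at least $\delta$ from the frontier, however large $n$ is. We show that this order is optimal, even if only observed units are assessed.

Measuring information by the dimension of a message space goes back to Hurwicz and to Mount and Reiter (1974); see also Segal (2007). A related question, which measurements of a cost vector determine the solution of a linear programme, is studied by Bennouna et al. (2026). From the former literature we borrow the method of exhibiting a large family of instances that require different messages. Our contribution is the construction of such families for path-based models, together with the matching rules.

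The paper is organised as follows. Section 2 fixes the notation. Section 3 defines direction rules and prepares the tools. Section 4 proves the bounds in Table 1 and limits the number of attainable properties. Section 5 treats units away from the frontier, and Section 6 concludes. The longest proof is placed in Appendix A.

## 2. Preliminaries

The symbol $e$ denotes a vector of ones and $e_h$ the $h$-th coordinate vector. Inequalities between vectors hold componentwise, $\wedge$ is the componentwise minimum, and $\circ$ is the componentwise product.

### 2.1. Technology set and path-based models

There are $m\ge1$ inputs and $s\ge1$ outputs, and $d=m+s$. A unit $(x,y)$ is written as $z=(-x,y)\in\mathbb R^d$, so that more is better in every coordinate. The observed units $z_1,\dots,z_n$ are the columns of the data matrix $Z$, which generates the variable returns to scale technology
$$
T=T(Z)=\{z\in\mathbb R^d:\ z\le Z\lambda,\ \lambda\ge0,\ e^T\lambda=1\}.
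$$
A unit of $T$ is *strongly efficient* if no other unit of $T$ dominates it. Such units form the set $\partial^ST$. The *slack* of $z\in T$ in coordinate $h$ is
$$
s_h(z;T)=\max\{t\ge0:\ z+te_h\in T\}.
$$

In the general scheme (GS) of Halická et al. (2024), a unit $z\in T$ with direction $g\ge0$, $g\ne0$, has the path and the score
$$
\phi(\theta)=z+\chi(\theta)\circ g,\qquad \theta_Z(z)=\min\{\theta\in\mathcal D:\ \phi(\theta)\in T\}. \tag{1}
$$
Here $\chi_h=1-\psi^x$ for inputs and $\chi_h=\psi^y-1$ for outputs. The path functions $\psi^x,\psi^y$ are fixed, and $\mathcal D$ is their common domain, either $\mathbb R$ or $(0,\infty)$. We use only that each $\chi_h$ is continuous, is strictly decreasing, and vanishes at $1$. Directional models have $\chi_h=1-\theta$ throughout, while hyperbolic models have $\chi_h=1/\theta-1$ for outputs. A model must attain the minimum in (1) for all $z\in T$. The point $\phi(\theta_Z(z))$ is the *projection* of $z$.

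### 2.2. Desirable properties

We keep the numbering (P1)–(P10) of Halická et al. (2024). Three properties are central.

- **(P2) Indication.** A unit of $T$ has score one if and only if it is strongly efficient.
- **(P3) Strong efficiency of projections.** Every unit of $T$ is projected onto $\partial^ST$.
- **(P8) Strict monotonicity.** If $z,z'\in T$, $z\le z'$, and $z\ne z'$, then $\theta_Z(z)<\theta_Z(z')$.

The others are unique projection (P1), boundedness (P4), units invariance (P5), translation invariance (P6), monotonicity (P7), super-efficiency (P9), and homogeneity (P10). We also consider one further property.

- **(C) Continuity.** For each fixed $Z$, the function $\theta_Z$ is continuous on $T(Z)$.

Since (C) concerns one polyhedral technology at a time, it does not conflict with indication; compare the impossibility result of Russell and Schworm (2011) for general technologies.

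Scores on $T$ never exceed one, and strongly efficient units have score one. It follows that (P3) and (P8) each imply (P2), as observed by Halická et al. (2024, Remark 4 and Theorem 10).

## 3. A general scheme for direction rules

**Definition 1.** A *direction rule of size $k$* assigns to the unit $z$ and the data $Z$ the direction
$$
g=G\big(z,\sigma(Z),\ell(Z)\big).
$$
The map $G$ and the *label* $\ell:\mathbb R^{d\times n}\to\mathbb N$ are arbitrary. The *statistic* $\sigma:\mathbb R^{d\times n}\to\mathbb R^k$ is piecewise continuous: the data space is a countable union of closed sets, on each of which $\sigma$ is continuous. For fixed $Z$, we call $z\mapsto g$ the *direction field* used for $Z$.

For a list P of properties, $K_n(\mathrm P)$ denotes the least size of a rule that has these properties for every data set with $n$ units.

**Remark 1.** The directions (G1) and (G6) of Halická et al. (2024) have size zero. Their directions (G2)–(G5) and (G2.0) have size $d$. Every semialgebraic statistic is piecewise continuous, by cell decomposition (Bochnak et al., 1998). This covers moments, quantiles, and solutions of linear programmes with lexicographic tie-breaking. The label can hold the list of efficient units, the face structure of $T$, and all the data to any finite precision. Some regularity of $\sigma$ is needed, since otherwise one could interleave the digits of all entries in a single number.

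### 3.1. Aiming at a point

Our upper bounds use the device behind Lemma 4 of Halická et al. (2024). Let $w\ge z$, $w\ne z$, and $\theta_0\in(0,1)$. To *aim at $w$* is to take
$$
g_h=\frac{w_h-z_h}{\chi_h(\theta_0)},\qquad\text{so that}\quad\phi(\theta_0)=w .
$$
If $w\in T$, the score is at most $\theta_0$ and the projection dominates $w$. If $w\in\partial^ST$, the score is $\theta_0$ and the projection is $w$.

Unless stated otherwise, the label contains an integer bound on the data, and $\theta_0$ is taken so close to one that a coordinate of $\phi(1/2)$ exceeds this bound. The minimum in (1) is then attained.

The following observation is the reverse directional distance function of Pastor et al. (2016) applied to the additive model of Charnes et al. (1985). It is not new, and serves as the benchmark for our lower bounds.

**Proposition 1.** *A rule of size $dn$ satisfies (P2), (P3), (P8), and (C).*

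*Proof.* Let $\sigma(Z)=Z$ and $\Delta(z)=\max\{e^T(w-z):w\in T,\ w\ge z\}$. This polyhedral function is continuous and strictly decreasing on $T$, and every maximiser $w$ is strongly efficient. If $\Delta(z)>0$, aim at a maximiser with $\theta_0=1/(1+\Delta(z))$. Otherwise take $g=e$. The score is $1/(1+\Delta(z))$. ∎

### 3.2. Two tools

The first lemma turns a family of data sets into a lower bound.

**Lemma 1.** *Let $a\mapsto Z(a)$ be a continuous injective map from a cube $Q$ of dimension $N$ into the data space. A rule of size $k<N$ uses one and the same direction field for uncountably many $Z(a)$.*

*Proof.* By Baire's theorem, $a\mapsto\sigma(Z(a))$ is continuous on some $N$-dimensional subcube. Recall that if a closed continuous map $X\to Y$ between separable metric spaces has all fibres of dimension at most zero, then $\dim X\le\dim Y$ (Hurewicz and Wallman, 1941, Theorem VI 7). Countable sets have dimension at most zero, so some fibre in the subcube is uncountable. On this fibre, one label occurs uncountably often. ∎

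The second lemma shows how indication restricts the direction.

**Lemma 2.** *Suppose that a direction field satisfies (P2) on $T$, and let $z\in T\setminus\partial^ST$.*

*(a) If $s_h(z;T)=0$, then $g_h=0$.*

*(b) If the same field satisfies (P2) on $T'$ and $z\in T'\setminus\partial^ST'$, then some coordinate of $z$ has positive slack in both $T$ and $T'$.*

*Proof.* The score of $z$ is below one, so the projection exceeds $z$ in each coordinate $h$ with $g_h>0$. This gives (a). Part (b) follows because $g\ne0$. ∎

### 3.3. A family of test data

Write units as $(-u,w)$, where $u$ is the first input and $w\in\mathbb R^{d-1}$. Let $\mathcal U$ be the open set of data $z_j=(-u_j,w_j)$ such that $u_1<\dots<u_n$ and the slope vectors $b_j=(w_{j+1}-w_j)/(u_{j+1}-u_j)$ satisfy
$$
b_1>b_2>\dots>b_{n-1}>b_n:=0 .
$$
With a single input, these are firms of increasing size whose outputs all show diminishing returns.

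Let $f:[u_1,\infty)\to\mathbb R^{d-1}$ interpolate the $w_j$ linearly and be constant after $u_n$. Its components are concave, and therefore
$$
T=\{(-u,w):\ u\ge u_1,\ w\le f(u)\}.
$$
The function $f$ determines $Z$, because it has a kink at each of $u_2,\dots,u_n$. The slack of $(-u,w)$ in the $i$-th component of $w$ is $f_i(u)-w_i$. If one of these slacks vanishes and $u\le u_n$, then the slack in the first coordinate vanishes too.

**Lemma 3.** *Let $Z,Z'\in\mathcal U$ have $u_1=u_1'$, and let one direction field satisfy (P2) for both. Then for each $u\ge u_1$, either $f(u)\le f'(u)$ or $f(u)\ge f'(u)$.*

Here and below, a prime on $f$ refers to the data $Z'$.

*Proof.* Both functions are constant after $\max(u_n,u_n')$, so by symmetry we may assume $u\le u_n$. Suppose that $f(u)$ and $f'(u)$ are incomparable. The unit $(-u,f(u)\wedge f'(u))$ belongs to both technologies and is strongly efficient in neither. Its first slack vanishes in $T$, and each of its other slacks vanishes in $T$ or in $T'$. This contradicts Lemma 2(b). ∎

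**Remark 2.** Adding constants to the rows of $Z$ affects none of our lower bound arguments. The lower bounds in Section 4 therefore also apply to rules that are defined only for positive data and positive units.

## 4. Size of the rule and properties of the model

### 4.1. Indication

Indication allows one number per unit to be discarded, and essentially no more.

**Theorem 1.** *For $d\ge3$ and $n\ge2$,*
$$
(d-1)n-2\le K_n(\mathrm{P2})\le(d-1)n .
$$

*Proof of the upper bound.* Let $\sigma(Z)$ consist of the differences $z_{hj}-z_{1j}$ for $h\ge2$ and all $j$. It determines every observed unit up to a multiple of $e$. Let the label list all pairs of index sets $(J,H)$, $J\neq\emptyset$, for which
$$
\operatorname{conv}\{z_j:j\in J\}-\operatorname{cone}\{e_h:h\in H\}\subset\partial T .
$$
Given $z$, look for a listed pair, convex weights $\lambda$ supported in $J$, and a nonzero $\mu\ge0$ supported in $H$ such that
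$$
z-(Z\lambda-\mu)\ \text{ is a multiple of } e. \tag{2}
$$
Condition (2) depends on $Z$ only through $\sigma(Z)$. If it has a solution, choose one and aim at $z+\mu$. Otherwise aim at $z+e$.

Interior units have score below one for every direction. It remains to consider $z\in\partial T\setminus\partial^ST$. Such a unit can be written as $Z\lambda-\mu$ with $\mu\ge0$, $\mu\ne0$. A hyperplane supporting $T$ at $z$ contains every $z_j$ with $\lambda_j>0$ and is parallel to every $e_h$ with $\mu_h>0$. Thus (2) has a solution.

For any solution, the boundary points $z$ and $Z\lambda-\mu$ lie on a line parallel to $e$. Such a line meets $\partial T$ only once, so the two points coincide. Hence $z+\mu=Z\lambda\in T$, and the score is below one. ∎

*Proof of the lower bound.* We construct a cube of data sets, no two of which can share a direction field.

**The family.** Let $Z^0\in\mathcal U$ have $u_j=j$ and
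$$
f^0_2(u)=\sum_{j=2}^nj\min(u,j),\qquad f_i^0(u)=\sum_{j=2}^n\min(u,j)\quad(i\ne2).
$$
For $Z\in\mathcal U$ and $j=2,\dots,n$, put $\kappa_j=b_{j-1}-b_j>0$, and let $\rho_j$ be the ratio of the second component of $\kappa_j$ to the first. At $Z^0$ we have $\rho_j=j$. We work in a neighbourhood of $Z^0$ in which $\rho_2<\dots<\rho_n$ and $|u_j-j|<1/2$.

Put $\xi_0=1$ and $\xi_j=j+1/2$ for $j=1,\dots,n$, and impose
$$
u_1=1,\qquad e^Tf(\xi_j)=e^Tf^0(\xi_j)\quad(j=0,\dots,n). \tag{3}
$$
Choose $u_2,\dots,u_{n-1}$ and the first $d-2$ components of each $w_j$ freely, close to their values at $Z^0$. The equations with $j=0,\dots,n-2$ successively determine $e^Tw_1,\dots,e^Tw_{n-1}$. The equation with $j=n$ determines $e^Tw_n$, and the one with $j=n-1$ then determines $u_n$. The result depends continuously on the free parameters. We obtain a cube of data sets of dimension
$$
(n-2)+(d-2)n=(d-1)n-2 .
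$$
By Lemma 1, it suffices to show that two members $Z,Z'$ sharing a field with (P2) are equal.

**A recurrence.** Let $v=f-f'$. By Lemma 3, each value of $v$ is non-negative or non-positive. Hence $v(u)=0$ whenever $e^Tv(u)=0$, and (3) gives $v(\xi_j)=0$ for $j=0,\dots,n$.

Let $c_j=b_j-b_j'$ be the slope of $v$ near $\xi_j$. We have $c_n=0$ by definition. Also $c_1=0$, since $v$ is affine on $[\xi_0,\xi_1]$.

For $j\ge2$, put $\tau_j=u_j-\xi_{j-1}$ and $\tau_j'=u_j'-\xi_{j-1}$, both in $(0,1)$. The functions $f$ and $f'$ have the same increment over $[\xi_{j-1},\xi_j]$, so
$$
\tau_jb_{j-1}+(1-\tau_j)b_j=\tau'_jb'_{j-1}+(1-\tau'_j)b'_j .
$$
Equivalently,
$$
\tau_j'c_{j-1}+(1-\tau_j')c_j=(\tau_j'-\tau_j)\kappa_j. \tag{4}
$$

**A nonzero slope persists.** For $c\in\mathbb R^{d-1}$, let $D_j(c)$ be $\rho_j$ times the first component of $c$, minus the second component. Then $D_j(\kappa_j)=0$, and $D_{j+1}(c)\ge D_j(c)$ for $c\ge0$. Consider the statement

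$(*)_j$: there is a sign $\epsilon\in\{-1,1\}$ such that $\epsilon c_{j-1}\ge0$ and $D_j(\epsilon c_{j-1})>0$.

Assume $(*)_j$. Applying $D_j$ to (4) gives $D_j(-\epsilon c_j)>0$. On $[\xi_{j-1},\xi_j]$, the piecewise linear function $D_j(\epsilon v)$ vanishes at both ends and has at most two kinks. Its first slope is positive and its last slope is negative. It is therefore positive in the open interval.

Thus $v$ does not vanish in the open interval, and neither does $e^Tv$. Since $\epsilon v\ge0$ just after $\xi_{j-1}$, it follows that $\epsilon v\ge0$ throughout. In particular, $-\epsilon c_j\ge0$. We conclude that $c_j\ne0$ and, if $j<n$, that $(*)_{j+1}$ holds.

Now suppose that some slope is nonzero, and let $c_j$ be the first. Then $2\le j<n$, and by (4), $c_j$ is a nonzero multiple of $\kappa_j$. Since $\rho_{j+1}>\rho_j$, statement $(*)_{j+1}$ holds. Induction gives $c_n\ne0$, a contradiction.

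All $c_j$ therefore vanish. Equation (4) gives $\tau_j=\tau_j'$ for all $j$, so $f=f'$ and $Z=Z'$. ∎

### 4.2. Strong efficiency of projections

For projections, even the saving of one number per unit is lost.

**Theorem 2.** *For $d\ge3$ and $n\ge2$,*
$$
dn-2\le K_n(\mathrm{P3})\le dn .
$$

*Proof.* The upper bound is Proposition 1. For the lower bound, take a cube of dimension $dn-2$ in $\mathcal U$ on which $u_1$ and $u_n$ are fixed. Suppose that two different members $Z,Z'$ share a field with (P3), and hence with (P2).

There is $u\in[u_1,u_n]$ with $f(u)\ne f'(u)$. By Lemma 3, we may assume that $f'(u)\le f(u)$, with $f'_l(u)<f_l(u)$ for some $l$. Since $d\ge3$, there is a component $i\ne l$. Consider the unit
$$
z=(-u,\ f'(u)-e_i)\in T'\cap T .
$$
It has exactly one positive slack in $T'$. By Lemma 2(a), its path changes only the $i$-th component of $w$. Every point of the path thus has first input $u$ and $l$-th component below $f_l(u)$. No such point is strongly efficient in $T$.

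This contradicts (P3), and Lemma 1 completes the proof. ∎

**Remark 3.** The condition $d\ge3$ is essential. With one input and one output, the range directions need two statistics and give strongly efficient projections (Halická et al., 2024, Section 5.2). Theorems 1 and 2 also show that (P2) and (P3), although they tend to hold or fail together, differ in cost by $n$ statistics, up to an error of two.

### 4.3. Strict monotonicity and continuity

Since (P8) implies (P2), Theorem 1 and Proposition 1 give
$$
(d-1)n-2\le K_n(\mathrm{P8})\le dn\qquad(d\ge3,\ n\ge2).
$$
The economical rule in Theorem 1 makes no attempt to keep the score continuous. The next theorem shows that, from four variables on, no rule can combine its saving with continuity. The proof is in Appendix A.

**Theorem 3.** *For $d\ge4$ and $n\ge2$,*
$$
dn-2\le K_n(\mathrm{P2},\mathrm C)\le K_n(\mathrm{P8},\mathrm C)\le dn .
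$$

### 4.4. The number of desirable properties

Following Halická et al. (2024), a model satisfies (P10) if there are exponents $\alpha,\beta$ such that, for all positive data, replacing a positive unit $(x,y)\in T$ by $(\mu^\alpha x,\mu^\beta y)$ multiplies its score by $\mu>0$ whenever the new score is defined.

**Theorem 4.** *Let $d\ge3$ and $n\ge3$. A GS model whose direction rule has size less than $(d-1)n-2$ satisfies at most six of (P1)–(P10). If $d\ge4$ and the model satisfies (C), the same holds for every size less than $dn-2$.*

*Proof.* Property (P2) fails by Theorem 1 or Theorem 3, and so do (P3) and (P8). It remains to show that (P6) and (P10) exclude each other.

Suppose that both hold. In the coordinates $(x,y)$, take the units $A=(e,e)$ and $B=(2^\alpha e,2^\beta e)$. Add $n-2$ copies of a unit that is slightly worse than both in every coordinate. At least one of $A,B$ has score one, and (P10) gives $\theta(B)=2\theta(A)$. Hence $\theta(A)\ne0$.

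Translate all inputs by the number $c$ defined by $1+c=(2^\alpha-1)/(3^\alpha-1)$, with $c=0$ if $\alpha=0$. Then $1+c>0$ and $2^\alpha+c=3^\alpha(1+c)$. Translate the outputs in the same way, using $\beta$. The data remain positive, provided the added unit was close enough, and $B$ is now the scaling of $A$ with $\mu=3$. Properties (P6) and (P10) give $\theta(B)=3\theta(A)$, a contradiction. ∎

**Remark 4.** On positive data, the hyperbolic model has size zero and satisfies (P1), (P4), (P5), (P7), (P9), and (P10) (Halická et al., 2024, Table 3). The bound of six is therefore attained. The best count in that table cannot be raised by any choice of path functions or statistics until the direction reads at least $(d-1)n-2$ numbers.

## 5. Extensions

The proofs in Section 4 use virtual units on the boundary of a technology set. We now ask what can be achieved for units that are clearly inefficient. In this section the data are normalised so that $z_j\in[0,1]^d$. A unit $z$ is called *$\delta$-inefficient* if $z+\delta e\in T$. Equivalently, $z\in T$ and its $l_\infty$ distance from $\partial T$ is at least $\delta$.

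### 5.1. A rule whose size does not depend on the sample size

The next rule replaces the single ideal point of the range directions by a list of reference points. The use of a grid is familiar from approximate Pareto sets (Papadimitriou and Yannakakis, 2000), where the analogous additive grid has order $\delta^{-(d-1)}$ points. Here one dimension is saved, because reference points are needed only near the part of the boundary that is not strongly efficient.

**Theorem 5.** *Let $d\ge3$, $0<\delta\le1$, and $N=\lfloor1/\delta\rfloor+1$. For every $n$, there is a rule of size $d^2(d-1)N^{d-2}$ that projects every $\delta$-inefficient unit onto $\partial^ST$, for all data in $[0,1]^d$.*

*Proof.* Let $z_{-h}$ denote $z$ with coordinate $h$ deleted, and let $T_{-h}=\{z_{-h}:z\in T\}$. Consider the pairs $(h,c)$ such that
$$
c\in\delta\{0,\dots,N-1\}^{d-1},\qquad c\in T_{-h},\qquad c+\delta e\notin T_{-h}. \tag{5}
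$$
Such pairs exist, since $0\in T_{-h}$ and $N\delta e\notin T_{-h}$. For given $h$, each line parallel to $e$ contains at most one such $c$. The grid is covered by $N^{d-1}-(N-1)^{d-1}\le(d-1)N^{d-2}$ of these lines. There are thus at most $d(d-1)N^{d-2}$ pairs.

For each pair, let $w(h,c)$ be the lexicographic maximiser over $\{z\in T:z_{-h}\ge c\}$, with coordinate $h$ maximised first. This point is strongly efficient. Let $\sigma(Z)$ list these points, with repetitions to reach the stated size, and put $\sigma=0$ for data outside the cube. The statistic is semialgebraic.

If a listed point dominates $z$ and differs from it, aim at the first such point. Otherwise aim at $z+\delta e$.

Let $z$ be $\delta$-inefficient. In the first case its projection is the listed point. In the second case its projection $p$ satisfies $p\ge z+\delta e$. Suppose that $p\notin\partial^ST$. Then $p=q-\mu$, where $q=Z\lambda\in[0,1]^d$, $\mu\ge0$, and $\mu_h>0$ for some $h$. A nonzero normal $\nu\ge0$ supporting $T$ at $p$ also supports it at $q$, and has $\nu_h=0$.

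Round $q_{-h}$ down to a grid point $c$, so that $c\le q_{-h}<c+\delta e$. Then $c\in T_{-h}$, while the supporting inequality shows that $c+\delta e\notin T_{-h}$. The pair $(h,c)$ satisfies (5), and
$$
w(h,c)\ge q-\delta e\ge z .
$$
As $z$ is not strongly efficient, it differs from $w(h,c)$. The first case should therefore have applied, a contradiction. ∎

### 5.2. A matching lower bound for observed units

In the worst case, each statistic secures at most one strongly efficient projection of a clearly inefficient unit.

**Theorem 6.** *Let $d\ge3$ and $r=d-2$. For an integer $N\ge1$, put $M=N^r$, $n=dM$, and $\delta=1/(32r^2N)$. For every rule of size $k$, there is a data set in $[0,1]^d$ with $M$ observed $\delta$-inefficient units, at most $k$ of which are projected onto $\partial^ST$.*

*Proof.* We may assume $k<M$. We construct the data first and normalise them at the end. Units are written as $(u,w_1,w_2)$ with $u\in\mathbb R^r$.

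**The frontier.** For $c\in\{0,\dots,N-1\}^r$, let $S_c$ be the simplex with vertices $2c,\ 2c+e_1,\dots,\ 2c+e_r$. Put
$$
F(u)=-\sum_{i=1}^r\Big(u_i+\frac{u_i^2}{4N}\Big),\qquad
A_c(u)=F(u)+\frac1{4N}\sum_{i=1}^r(u_i-2c_i)(u_i-2c_i-1).
$$
The function $A_c$ is affine, with all slopes in $(-2,-1)$. It equals $F$ at the vertices of $S_c$. At the vertices of every other simplex it is at least $F+1/(2N)$.

Let $\eta=1/(8r)$, and choose numbers $a_c$ with $|a_c|\le\eta/N$. For each vertex $u$ of each $S_c$, include the unit $(u,F(u)+a_c,F(u)-a_c)$. These $(d-1)M$ units generate a technology that satisfies, for every $c$,
$$
w_1\le A_c(u)+a_c,\qquad w_2\le A_c(u)-a_c. \tag{6}
$$
For $u\in S_c$, it contains the point at which both inequalities are tight.

**The inefficient units.** With $u^c=2c+e/(2r)\in S_c$, add the $M$ units
$$
z^c=\big(u^c,A_c(u^c),A_c(u^c)\big)-2\eta e .
$$
They do not depend on the numbers $a_c$. They satisfy $z^c+\eta e\in T$, so they leave the technology unchanged.

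Let $(u,w_1,w_2)\in T$ dominate $z^c$, and write $u=u^c-2\eta e+v$ with $v\ge0$. By (6) and the bounds on the slopes,
$$
A_c(u^c)-2\eta\le\frac{w_1+w_2}2\le A_c(u)\le A_c(u^c)+4r\eta-e^Tv .
$$
Hence $e^Tv\le(4r+2)\eta$. It follows that $u\ge2c$ and $e^T(u-2c)\le\frac12+(2r+2)\eta\le1$, that is, $u\in S_c$. Every strongly efficient point that dominates $z^c$ therefore satisfies
$$
w_1+w_2=2A_c(u),\qquad w_1-w_2=2a_c. \tag{7}
$$
The first equation defines a hyperplane that has a positive normal and does not depend on the numbers $a_c$. Any two points on a path are comparable, so the path of $z^c$ meets this hyperplane at most once. Consequently, if one path projects $z^c$ onto the strongly efficient frontiers of two of our data sets, then they have the same value of $a_c$.

**Normalisation.** Each coordinate ranges over a fixed interval of length at most $4rN$. A fixed translation, followed by division by $4rN$, places all these data sets in $[0,1]^d$. It turns the margin $\eta$ into $\delta$.

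**Counting.** Number the simplices $1,\dots,M$. Let the $a_c$ be the values at $1,\dots,M$ of a polynomial of degree at most $k$, whose coefficients range over a small cube of dimension $k+1$. By Lemma 1, uncountably many polynomials lead to the same direction field. Two of them also have the same set of indices $c$ for which $z^c$ is projected onto $\partial^ST$. By (7), the two polynomials agree on this set. It therefore has at most $k$ elements. ∎

**Corollary 1.** *Let $d\ge3$ and $0<\delta\le1/(32(d-2)^2)$. Let $K(\delta)$ be the least $k$ such that, for every $n$, some rule of size $k$ projects all $\delta$-inefficient units onto $\partial^ST$ for all data in $[0,1]^d$. Then*
$$
\Big\lfloor\frac1{32(d-2)^2\delta}\Big\rfloor^{d-2}\le K(\delta)\le d^2(d-1)\Big(\Big\lfloor\frac1\delta\Big\rfloor+1\Big)^{d-2}.
$$
*The same bounds hold if only observed units are assessed.*

*Proof.* Use Theorem 6 with $N=\lfloor1/(32(d-2)^2\delta)\rfloor$ for the lower bound, and Theorem 5 for the upper bound. ∎

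**Remark 5.** The lower bounds in Theorems 1 and 6 use only that a path moves to dominating units as $\theta$ decreases. They remain valid if the rule selects an arbitrary curve of this kind in place of a direction.

**Remark 6.** Halická et al. (2024) ask whether the large number of strongly efficient projections that they observe for range directions persists on other data. Theorem 6 answers the worst-case version of the question for all rules at once: if $k$ is fixed, the share of inefficient units with such projections can be arbitrarily small. It makes no claim about typical data.

## 6. Conclusions

The failures of indication, strict monotonicity, and strong efficiency of projections reported by Halická et al. (2024) do not stem from the particular directions that they consider. With three or more variables, these properties cannot be guaranteed by any rule that substantially compresses the data into piecewise continuous statistics. We have located the thresholds for indication and for strong efficiency of projections to within two statistics. With four or more variables, we have done the same for strict monotonicity with a continuous score. If a band of width $\delta$ along the frontier of normalised data is exempted, compression becomes possible, and the necessary size is of order $\delta^{-(d-2)}$.

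Some questions remain open.

- Without continuity, we know only that $K_n(\mathrm{P8})$ lies between $(d-1)n-2$ and $dn$. The same gap remains for continuous scores when $d=3$.
- The additive gap of two in Theorems 1–3, and the dependence of the constants on $d$ in Corollary 1, are not resolved.
- Our bounds are for the worst case. It would be useful to know how many reference points the rule of Theorem 5 needs on empirical data.

## Appendix A. Proof of Theorem 3

The middle inequality holds because (P8) implies (P2), and the upper bound is Proposition 1. We prove $K_n(\mathrm{P2},\mathrm C)\ge dn-2$. The idea is that a shared direction field forces certain ratios of slacks to agree across technologies, while the kinks of these ratios reveal the positions of the observed units.

**The family.** Let the block $I$ consist of one input coordinate and one output coordinate. Let the block $L$ consist of the other $d-2\ge2$ coordinates. A pair $(i,l)\in I\times L$ is *matched* if both are inputs or both are outputs, so that $\chi_i=\chi_l$. Every $l\in L$ belongs to a matched pair.

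Define $Z^0$ by
$$
z^0_{ij}=-(n+1-j)^2\quad(i\in I),\qquad z^0_{lj}=-j^2\quad(l\in L).
$$
Fix $i_0\in I$ and $l_0\in L$. Consider the cube of data sets that are within $\varepsilon$ of $Z^0$ in each entry and agree with it in the entries $(i_0,n)$ and $(l_0,1)$. Its dimension is $dn-2$. The number $\varepsilon>0$ is sufficiently small in terms of $n$ and $d$. The positive constants $c,C$, and those implied in $O(\varepsilon)$, depend only on $n$ and $d$.

Let $\gamma$ interpolate the points $\gamma(j)=z_j$ linearly, and extend it affinely beyond $[1,n]$. Its components are concave. They are strictly increasing in $I$ and strictly decreasing in $L$. Hence
$$
T=\{z:\ z\le\gamma(t)\text{ for some }t\in[1,n]\},\qquad\partial^ST=\gamma([1,n]).
$$
For $z\in T$, these values of $t$ form an interval $[\alpha,\beta]$, where
$$
\alpha=\max\Big(1,\max_{i\in I}\gamma_i^{-1}(z_i)\Big),\qquad
\beta=\min\Big(n,\min_{l\in L}\gamma_l^{-1}(z_l)\Big).
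$$
The unit is interior if $\alpha<\beta$, and its slacks are
$$
s_i(z;T)=\gamma_i(\beta)-z_i,\qquad s_l(z;T)=\gamma_l(\alpha)-z_l. \tag{A.1}
$$
In particular:

(F) If $z\le p\in\partial^ST$, with equality in at least one coordinate of each block, then the slack vector of $z$ is $p-z$.

Suppose that a rule of size less than $dn-2$ satisfies (P2) and (C). By Lemma 1, an uncountable subfamily $\mathcal F$ of the cube shares one direction field. All data sets below belong to $\mathcal F$.

**Step 1: ratios of slacks.** Let $p\in\partial^ST^*\cap T$ and $t>0$. Each block has at least two coordinates, so (F) applies to $p-te_h$ in $T^*$. By Lemma 2(a), the direction at this unit is $g_h(t)e_h$ for some $g_h(t)>0$. Its projections in $T^*$ and $T$ therefore satisfy
$$
t=g_h(t)\,\chi_h\big(\theta_{Z^*}(p-te_h)\big),\qquad
s_h(p;T)+t=g_h(t)\,\chi_h\big(\theta_Z(p-te_h)\big).
$$
We let $t\to0$ and draw two conclusions from (C).

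(a) If $s_h(p;T)=0$ for some $h$, the two scores at $p-te_h$ coincide. Then $\theta_Z(p)=\theta_{Z^*}(p)=1$, and so $p\in\partial^ST$.

(b) If $p$ is interior to $T$, then $g_h(t)\to s_h(p;T)/\chi_h(\theta_Z(p))$. For a matched pair,
$$
\frac{s_i(p;T)}{s_l(p;T)}=\lim_{t\to0}\frac{g_i(t)}{g_l(t)} .
$$
This ratio is thus the same for all members of $\mathcal F$ that contain $p$ in their interior.

**Step 2: comparison of frontiers.** *If $p\in\partial^ST$ and $p'\in\partial^ST'$ are different, then on at least one block the components of $p-p'$ are all positive or all negative.*

Suppose not. Then $z=p\wedge p'$ agrees with $p$ in some coordinate of each block, and likewise with $p'$. By (F), its slack vectors in $T$ and $T'$ are $p-z$ and $p'-z$. If $z$ differs from both $p$ and $p'$, this contradicts Lemma 2(b). Otherwise, say $z=p$. Then $p$ has a zero slack in $T'$, and Step 1(a) gives $p\in\partial^ST'$. Since $p\le p'$, we obtain $p=p'$, a contradiction.

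**Step 3: choice of data sets.** For some index $j$, the unit $z_j$ takes uncountably many values on $\mathcal F$. Pass to an uncountable subfamily on which $Z\mapsto z_j$ is injective. Choose two different members $Z^*$ and $\bar Z$ that are not isolated in this subfamily. Their roles will be assigned below.

For a data set $Z$, put
$$
t_I(Z)=\min_{i\in I}(\gamma^*_i)^{-1}(z_{ij}),\qquad t_L(Z)=\max_{l\in L}(\gamma^*_l)^{-1}(z_{lj}).
$$
Both numbers are $j+O(\varepsilon)$ and depend continuously on $Z$. Moreover, $\gamma^*(t)\le z_j$ holds exactly for $t_L(Z)\le t\le t_I(Z)$.

We claim that one can assign the roles, and choose a block $B$ and a sequence $Z^\nu\to\bar Z$ in the subfamily, so that
$$
t_L(\bar Z)<t_I(\bar Z),\qquad 1<t_B(\bar Z)<n,\qquad t_B(Z^\nu)\ne t_B(\bar Z), \tag{A.2}
$$
with $B=L$ if $j=n$ and $B=I$ if $j=1$.

*Case $1<j<n$.* Take a positive linear functional whose weights sum to $j$ on $I$ and to $n+1-j$ on $L$. Among the units of $Z^0$, it is maximised only by the $j$-th, and the same is true throughout the cube. Let $\bar Z$ be the member whose $j$-th unit has the larger value, with a tie broken arbitrarily. Then $\bar z_j\notin T^*$.

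Let $J_I$ and $J_L$ be the intervals spanned by the numbers $(\gamma_h^*)^{-1}(\bar z_{hj})$ for $h\in I$ and $h\in L$, respectively. They lie in $(1,n)$. They are disjoint, because at a common point $t$ the pair $\bar z_j,\gamma^*(t)$ would violate Step 2. If $J_I$ were to the left of $J_L$, then $\bar z_j$ would belong to $T^*$. So $J_L$ lies to the left of $J_I$, which is the first inequality in (A.2).

Take any sequence $Z^\nu\to\bar Z$ of other members. By Step 2, along a subsequence there is one block $B$ on which each $z_j^\nu-\bar z_j$ has a strict sign. This gives $t_B(Z^\nu)\ne t_B(\bar Z)$.

*Case $j=n$.* All members have the same entry $(i_0,n)$. By Step 2, the difference of the $n$-th units of any two members has a strict sign on $L$. Take $B=L$ and any sequence $Z^\nu\to\bar Z$ of other members. The last condition in (A.2) follows.

Assign the roles so that $\bar z_n$ exceeds $z_n^*$ on $L$. Then $1<t_L(\bar Z)<n$. The point $p=\gamma^*(t_L(\bar Z))$ agrees with $\bar z_n$ in some coordinate of $L$ and is smaller in coordinate $i_0$. By Step 2, it is smaller on all of $I$. Hence $t_L(\bar Z)<t_I(\bar Z)$.

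*Case $j=1$.* This is symmetric to the preceding case, with the entry $(l_0,1)$ and $B=I$. The claim is proved.

For large $\nu$, the first two conditions in (A.2) also hold for $Z^\nu$. For $Z=\bar Z$ or $Z=Z^\nu$, the point $\gamma^*(t_B(Z))$ is dominated by $z_j$, with an equality in block $B$ and strict inequalities in the other block. Its interval in $T(Z)$ therefore satisfies
$$
\alpha<\beta=j\quad\text{if }B=L,\qquad j=\alpha<\beta\quad\text{if }B=I. \tag{A.3}
$$
In particular, the point is interior to $T(Z)$.

Near $t_B(\bar Z)$, the slacks of $\gamma^*(t)$ in $\bar T$ are positive and piecewise linear in $t$, with finitely many pieces. Their ratios are thus differentiable in a punctured neighbourhood of $t_B(\bar Z)$. Fix $\nu$ so large that $t_0=t_B(Z^\nu)$ lies in this punctured neighbourhood and is not an integer. Write
$$
S_h(t)=s_h\big(\gamma^*(t);T(Z^\nu)\big).
$$
By Step 1(b), the ratio $S_i/S_l$ is differentiable at $t_0$ for every matched pair. If $[S_h]$ denotes the right derivative of $S_h$ at $t_0$ minus its left derivative, this means that
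$$
\frac{[S_i]}{S_i(t_0)}=\frac{[S_l]}{S_l(t_0)}\qquad\text{for every matched pair.} \tag{A.4}
$$

**Step 4: a kink that cannot cancel.** From now on, $\gamma$ refers to $Z^\nu$, and $\alpha(t),\beta(t)$ are the endpoints for the unit $p(t)=\gamma^*(t)$. Both endpoints are $j+O(\varepsilon)$ at $t_0$.

On $[q,q+1]$, the components of $\gamma$ have slopes $P_q+O(\varepsilon)$ in $I$ and $-Q_q+O(\varepsilon)$ in $L$, where $P_q=2(n-q)+1$ and $Q_q=2q+1$. The ratio $\omega_q=P_q/Q_q$ is strictly decreasing in $q$. Near $t_0$, the function $p$ is affine, with slopes $P+O(\varepsilon)$ in $I$ and $-Q+O(\varepsilon)$ in $L$, where $(P,Q)$ is one of the pairs $(P_q,Q_q)$.

By (A.1), on either side of $t_0$ we have the following.

- If $\beta(t)\in(q,q+1)$, the slope of $S_i$ is $Q\omega_q-P+O(\varepsilon)$. If $\beta(t)=n$ on that side, the slope is $-P+O(\varepsilon)$.
- If $\alpha(t)\in(q,q+1)$, the slope of $S_l$ is $Q-P/\omega_q+O(\varepsilon)$. If $\alpha(t)=1$ on that side, the slope is $Q+O(\varepsilon)$.

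Below, $\alpha$, $\beta$, $S_i$, and $S_l$ are evaluated at $t_0$.

*Suppose that $B=L$.* Take any matched pair. By (A.3), $\beta(t)$ reaches $j$ at $t_0$, while $\alpha(t)$ stays in $(j-1,j)$. Hence $|[S_i]|\ge c$ and $|[S_l]|\le C\varepsilon$.

If only one coordinate of $I$ attains the maximum that defines $\alpha$, then $[S_l]=0$, contrary to (A.4). Otherwise both coordinates of $I$ attain it, and
$$
S_i=\gamma_i(\beta)-\gamma_i(\alpha)\le C(\beta-\alpha),\qquad
S_l\ge\gamma_l(\alpha)-\gamma_l(\beta)\ge c(\beta-\alpha).
$$
Then (A.4) gives $c/C\le C\varepsilon/c$, which is false for small $\varepsilon$.

*Suppose that $B=I$.* Now $\alpha(t)$ leaves $j$ at $t_0$, while $\beta(t)$ stays in $(j,j+1)$. Choose $l\in L$ that attains the minimum defining $\beta$, and let $(i,l)$ be matched. Then $|[S_l]|\ge c$ and $|[S_i]|\le C\varepsilon$, whereas
$$
S_l=\gamma_l(\alpha)-\gamma_l(\beta)\le C(\beta-\alpha),\qquad
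S_i\ge\gamma_i(\beta)-\gamma_i(\alpha)\ge c(\beta-\alpha).
$$
Again (A.4) fails for small $\varepsilon$. This contradiction proves the theorem. ∎
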